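# How Many Forests Does a Median of Forests Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A median of forests splits the data into $S$ blocks, fits a centered random forest density estimator on each, and takes the pointwise median. If outliers corrupt $k$ blocks, the usual pigeonhole argument asks for $S\ge 2k+1$. We show that, for polynomial rates in the supremum norm, the random partitions cost exactly as much as $d$ further corrupted blocks, where $d$ is the dimension. Let $d\ge3$, let $S$ be odd, and let the forests be grown independently with any fixed number of trees. If $S\le 2(k+d)-3$, the estimator is inconsistent over the $\alpha$-Hölder class at every depth. If $S=2(k+d)-1$, it is consistent, and its best rate is exactly
$$(\log\log n)^{-\alpha/(d\log_2(1+1/d))}.$$
If $S\ge 2(k+d)+1$, it converges at a polynomial rate, even with one tree per forest. We also settle the case $d=2$. A sufficiently large constant number of trees improves both exponents in the bound of Wen, Betken and Huang, which uses polynomially many trees. The proofs determine how many independent trees can have long cells through a common point.

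**Keywords:** density estimation; random forest; median of means; uniform convergence; branching process

## 1 Introduction

Density estimates are often thresholded, for instance to flag anomalies. This calls for estimators that are accurate at all points simultaneously and that tolerate contaminated data. Kim and Scott (2012) make kernel estimators robust through M-estimation. Humbert et al. (2022) take the pointwise median of kernel estimators fitted on disjoint blocks, and Lovas and Tukora (2026) extend that analysis to mixing sequences. A fixed kernel estimator on a clean block is accurate everywhere, so a majority of clean blocks suffices.

Wen, Betken and Huang (2025) replace the kernel by the centered random forest of Breiman (2004), studied by Biau (2012) and Wen and Hang (2022). They call the result *medians of forests for robust density estimation* (MFRDE). All their blocks use the same random partitions, and their $L_\infty$ bound averages a number of trees that is polynomial in the block size.

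Some aggregation of partitions is necessary. At a fixed point, one centered regression tree is nearly minimax optimal (Bettinger et al., 2026). However, for $d\ge3$, with positive probability it has cells of every depth that were never cut in some direction (Bladt and Lemvig, 2026, Proposition 2.23). Bladt and Lemvig obtain uniform consistency by changing the splitting rule. Other work averages a diverging number of trees. This yields confidence bands (Neumeyer et al., 2025), although even the infinite average misses the minimax rate (Klusowski, 2021).

MFRDE already contains a device for discarding bad estimates, namely its median. If each block grows its own partitions, can that median also outvote the badly shaped cells? How many extra blocks does this take? Our contributions are the following.

*(i)* We find the exact number of blocks needed for uniform consistency, and the exact number needed for a polynomial rate. Neither depends on the fixed number of trees per forest or on the smoothness. Between the two thresholds we determine the rate up to constants.

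*(ii)* We prove the underlying geometric result. For $d\ge3$, some point lies in macroscopically long cells of $d-1$ independent trees of depth $p$. With $d$ trees the largest common length is an explicit negative power of $\log p$. With $d+1$ trees it is exponentially small in $p$.

*(iii)* We show that a constant number of trees, with the splitting rule unchanged, improves both the sampling exponent and the contamination exponent in the known bound for MFRDE.

Our analysis of the critical case borrows its doubly exponential time scales from Bramson (1978). The weighted second moment method is classical for percolation on trees; see Lyons (1992). The new difficulty is that several trees must be followed to the same point while they refine its coordinates at different speeds.

### 1.1 Notations

Let $d\ge2$, $\mathcal X=[0,1)^d$ and $[N]=\{1,\dots,N\}$. We write $\mu$ for Lebesgue measure, $\|x\|$ for the maximum norm, and $|z|=\sum_jz_j$ for $z\in\mathbb N_0^d$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on the sample size or the depth. Throughout,
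$$\nu=\begin{cases}d,&d\ge3,\\ 1,&d=2,\end{cases}\qquad \lambda=1+\frac1\nu,\qquad \kappa=\frac1{\nu\log_2\lambda},\qquad \bar H(p)=\frac{\log\log p}{\nu\log\lambda}.$$
Thus $2^{-\bar H(p)}=(\log p)^{-\kappa}$.

## 2 Methodology

We use the framework of Lecué and Lerasle (2020). The indices of $X_1,\dots,X_n$ are divided into nonrandom sets $\mathcal I$ and $\mathcal O$. The inliers $X_i$, $i\in\mathcal I$, are i.i.d. with density $f$ on $\mathcal X$. The outliers $X_i$, $i\in\mathcal O$, may depend on the inliers and on the trees.

### 2.1 The Median-of-Means Principle

Let $S$ be odd, and divide $[n]$ into blocks $\mathcal B_1,\dots,\mathcal B_S$ of size $m=n/S$. We regard the blocks as given. From block estimators $f_1,\dots,f_S$ we form
$$\mathcal M(x)=\operatorname{Median}(f_1(x),\dots,f_S(x)),\qquad f_{\mathcal M}=\mathcal M\Big/\int_{\mathcal X}\mathcal M\,d\mu,$$
with $f_{\mathcal M}=0$ if the integral vanishes.

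### 2.2 Random Forest Density Estimation

A *centered tree* starts from the cell $\mathcal X$. Each cell receives an independent uniform label in $[d]$ and is halved along that coordinate into two half-open cells. Let $A_p(x)$ be the cell of depth $p$ containing $x$, and let $\omega_i(x)$ be the label of $A_{i-1}(x)$. For fixed $x$, the word $\omega(x)=(\omega_i(x))_{i\ge1}$ has i.i.d. uniform letters. The $j$-th side of $A_p(x)$ has length $2^{-K_j(x,p)}$, where
$$K_j(x,p)=\#\{i\le p:\omega_i(x)=j\}.$$

Each block receives $T$ trees of depth $p\ge3$, and we set
$$f_{s,t}(x)=\frac{2^p}{m}\sum_{i\in\mathcal B_s}\mathbf 1\{X_i\in A_p^{s,t}(x)\},\qquad f_s=\frac1T\sum_{t=1}^Tf_{s,t}.$$
All $ST$ trees are independent of each other and of the inliers. Independence across blocks is our only change to the algorithm of Wen et al. (2025). Shared partitions are covered by Proposition 3.6.

**Definition 2.1 (Common Resolution).** For $r$ independent centered trees, let
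$$H_r(p)=\min_{x\in\mathcal X}\ \max_{t\in[r]}\ \min_{j\in[d]}K_j^t(x,p).$$

In words, $2^{-H_r(p)}$ is the largest length such that, at some point, each of the $r$ cells has a side at least that long.

## 3 Theoretical Results

**Assumption 3.1 (Hölder Continuity).** For given $\alpha\in(0,1]$ and $c_L>0$, we have $|f(x)-f(y)|\le c_L\|x-y\|^\alpha$ for all $x,y\in\mathcal X$.

In particular, $\|f\|_\infty\le1+c_L$.

**Assumption 3.2 (Outliers).** At most $k<S/2$ blocks, called *corrupted*, contain arbitrary outliers. The other blocks together contain at most $\varepsilon n$ outliers. For given $\beta\in[0,1]$ and $c_U\ge1$, every dyadic rectangle $A$ contains at most $c_U(\varepsilon n\,\mu(A)^\beta\vee\log n)$ of the latter.

The last condition is a version of the outlier proportion exponent of Wen et al. (2025). It is vacuous when $\beta=0$ or $\varepsilon=0$, and is used only for the upper bound in Theorem 3.5.

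Unless stated otherwise, $S$, $T$ and $k$ are fixed. The number of uncorrupted forests that must fail in order to mislead the median is
$$r=\frac{S+1}{2}-k.$$
We measure performance by
$$R_n(p,\delta)=\sup\mathbb P\big(\|f_{\mathcal M}-f\|_\infty\ge\delta\big),$$
where the supremum is over all densities and outliers satisfying Assumptions 3.1 and 3.2 with $\varepsilon=0$.

**Theorem 3.3 (Consistency).** *If $S\ge2(k+\nu)-1$ and $p_n=\lfloor\frac12\log_2n\rfloor$, then $R_n(p_n,\delta)\to0$ for every $\delta>0$. If $S\le2(k+\nu)-3$, then $R_n(p,c)\ge c$ for all $n$ and $p$.*

**Theorem 3.4 (Critical Rate).** *Let $d\ge3$ and $S=2(k+d)-1$, or let $d=2$ and $S\in\{2k+1,2k+3\}$. Put $\delta_n=(\log\log n)^{-\alpha\kappa}$. Then*
$$\inf_pR_n(p,c\delta_n)\ge c\quad(n\ge16),\qquad \lim_{C\to\infty}\limsup_{n\to\infty}R_n(p_n,C\delta_n)=0.$$

Here $\kappa=1$ for $d=2$, $\kappa\approx0.803$ for $d=3$, and $\kappa\to\log2$ as $d\to\infty$.

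For the remaining case, let
$$I(\theta)=\theta\log(d\theta)+(1-\theta)\log\frac{d(1-\theta)}{d-1}.$$
This function decreases from $\log\frac d{d-1}$ to $0$ on $[0,1/d]$. For $r>d$, let $\theta_r\in(0,1/d)$ be the solution of
$$r\,I(\theta_r)=d\,I(0).$$

**Theorem 3.5 (Polynomial Rates).** *Let $S\ge2(k+d)+1$, $0<a<\alpha d\theta_r$ and $\varepsilon=\varepsilon_n\to0$. Under Assumptions 3.1 and 3.2, choose*
$$2^{-p}\asymp(\log n/n)^{\frac d{d+2a}}\vee\varepsilon^{\frac d{(1-\beta)d+a}}.$$
*Then, with probability tending to one,*
$$\|f_{\mathcal M}-f\|_\infty\lesssim(\log n/n)^{\frac a{d+2a}}+\varepsilon^{\frac a{(1-\beta)d+a}}.\tag{1}$$
*Conversely, with $a^+=\alpha(1-\sqrt{d/(3r)})$, we have $\inf_pR_n\big(p,c\,n^{-a^+/(d+2a^+)}\big)\ge c$.*

For example, take clean Lipschitz data in dimension three. A median of three forests is inconsistent. A median of five converges at the rate $(\log\log n)^{-0.803\ldots}$. A median of seven single trees converges polynomially.

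Since $I''\ge d$ on $(0,1/d]$, we have $I(\theta)\ge(1-d\theta)^2/(2d)$. Together with $dI(0)\le2\log2$, this gives $d\theta_r\ge1-\sqrt{3d/r}$. The gap to the minimax exponent $\alpha/(d+2\alpha)$ is therefore of exact order $r^{-1/2}$ as $r\to\infty$.

With $\alpha'=(1-2^{-\alpha})/\log2<\alpha$, the bound of Wen et al. (2025) is, up to logarithms,
$$n^{-\frac{\alpha'}{d+2\alpha'}}+(|\mathcal O|/n)^{\frac{\alpha'}{(1-\beta)d+2(1+\beta)\alpha'}}.$$
Take $k=0$, $\varepsilon=|\mathcal O|/n$, $T=1$ and any fixed $r>3d(1-\alpha'/\alpha)^{-2}$. Then we may choose $a>\alpha'$, and both exponents in (1) are strictly larger.

Below the threshold of Theorem 3.5, subpolynomially many trees cannot make up for the missing blocks.

**Proposition 3.6 (Growing Forests and Shared Partitions).** *Let $T=n^{o(1)}$ and $2^p\le n^{1-\xi}$ for some fixed $\xi>0$. Suppose that $S\le2(k+d)-1$, or that all blocks share the same $T$ partitions. Then $R_n(p,c\delta_n/T)\ge c$ for large $n$, with $c$ independent of $T$.*

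These results rest on the following description of the common resolution.

**Theorem 3.7 (Long Cells Through a Common Point).** *Almost surely, as $p\to\infty$,*

1. *$H_r(p)=O(1)$ if $r<\nu$;*
2. *$H_r(p)=\dfrac{\log\log p}{\nu\log(1+1/\nu)}+O(1)$ if $\nu\le r\le d$;*
3. *$\liminf H_r(p)/p\ge\theta_r>0$ if $r>d$.*

For $r=1$ and $d\ge3$, this is the phenomenon found by Bladt and Lemvig (2026). For $r=1$ and $d=2$, it is an instance of the $\log\log p/\log2$ law of Bramson (1978) for the minimum of a branching random walk. We know of no earlier result of this kind for $r\ge2$.

The threshold has an informal explanation. Restrict a tree to a line parallel to axis $i$. A split in direction $i$ doubles a cell on this line, and a split in another given direction $j$ is equally likely. The cells never cut in direction $j$ therefore form a critical branching process. So a tree needs one free coordinate of the point to keep a long side, and a point has only $d$ coordinates.

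## 4 Error Analysis

Section 4.1 bounds the common resolution from both sides. Section 4.2 transfers these bounds to the estimator. The lemmas are proved in the appendix.

### 4.1 Analysis of the Random Partitions

#### 4.1.1 Bounding the Common Resolution from Below

**Lemma 4.1.** *For $0\le\theta\le1/d$,*
$$\mathbb P(H_r(p)\le\theta p)\le d^rr^d\exp\{-p\,(rI(\theta)-dI(0))\}.$$

**Lemma 4.2.** *Almost surely, $\inf_{p\ge3}(H_\nu(p)-\bar H(p))>-\infty$.*

#### 4.1.2 Bounding the Common Resolution from Above

Let $\theta^+=(1-\sqrt{d/(3r)})/d$ for $r>d$, and define
$$J_r(p)=\begin{cases}1,&r<\nu,\\ \lceil\bar H(p)\rceil+1,&\nu\le r\le d,\\ \lceil\theta^+p\rceil,&r>d.\end{cases}$$

**Lemma 4.3.** *There is $c=c(d,r)>0$ such that, for all $p\ge3$ and all Borel sets $F\subset\mathcal X$,*
$$\mathbb P\Big(\exists x\in F:\ \max_{t\in[r]}\min_{j\in[d]}K_j^t(x,p)\le J_r(p)\Big)\ge c\,\mu(F)^2.\tag{2}$$
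*If $r\le d$, then also $\sup_{p\ge3}(H_r(p)-J_r(p))<\infty$ almost surely.*

The freedom to choose $F$ lets us make all $r$ biases have the same sign, which is needed to move a median.

*Proof of Theorem 3.7.* Part 1 and the upper bound in part 2 follow from Lemma 4.3. The lower bound in part 2 follows from Lemma 4.2, because adding a tree cannot decrease $H_r(p)$. Part 3 follows from Lemma 4.1 and the Borel–Cantelli lemma. ∎

### 4.2 Error Analysis for the Median with Outliers

Choose $r$ distinct blocks and one tree from each. Let $H^*$ be the minimum of the common resolutions over all these choices. It is a minimum of at most $(ST)^r$ variables, each distributed as $H_r(p)$.

**Lemma 4.4.** *Let Assumptions 3.1 and 3.2 hold, and let $2^p\log n\le n$. Put*
$$\eta=C\Big(2^{-\alpha H^*}+\sqrt{2^p\log n/n}+\varepsilon2^{(1-\beta)p}\Big).$$
*Outside an event of probability $1/n$, the inequality $\eta\le1/2$ implies $\|f_{\mathcal M}-f\|_\infty\le2(2+c_L)\eta$.*

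**Lemma 4.5.** *For all $n$ and $p$,*
$$R_n\Big(p,\ c\big[2^{-\alpha J_r(p)}+(\sqrt{2^p/n}\wedge1)\big]\Big)\ge c.$$

*Proof of Theorem 3.3.* The two cases are $r\ge\nu$ and $r<\nu$. In the first, Lemma 4.2 gives $H^*\to\infty$ in probability, and Lemma 4.4 applies. In the second, apply Lemma 4.5 with $J_r(p)=1$. ∎

*Proof of Theorem 3.4.* Here $\nu\le r\le d$. Lemma 4.2 gives $2^{-\alpha H^*}=O_{\mathbb P}((\log p)^{-\alpha\kappa})$, so Lemma 4.4 yields the upper bound. In Lemma 4.5, the first term is at least $c\delta_n$ when $2^p\le n$, and the second equals one otherwise. ∎

*Proof of Theorem 3.5.* Here $r>d$ and $p\to\infty$. Lemma 4.1 with $\theta=a/(\alpha d)<\theta_r$ gives $2^{-\alpha H^*}\le2^{-ap/d}$ with probability tending to one. Substituting the chosen depth into Lemma 4.4 gives (1). The converse follows from Lemma 4.5 and
$$2^{-a^+p/d}+(\sqrt{2^p/n}\wedge1)\ge n^{-a^+/(d+2a^+)}.\qquad∎$$

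Proposition 3.6 uses the same construction as Lemma 4.5 and is proved after it.

## 5 Conclusion

When its forests are grown independently, a median of forests removes badly shaped cells as well as corrupted blocks. Polynomial uniform convergence requires exactly $2d$ blocks beyond the usual $2k+1$. With two blocks fewer, the error decays as an explicit power of $\log\log n$. For $k=0$ the lower bounds concern clean data, and for $k\ge1$ they use entirely corrupted blocks. In the polynomial regime we have bounded the optimal exponent from both sides, but its exact value for a given $S$ remains open.

## References

Bettinger, J., Portier, F. and Saumard, A. (2026). Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360.

Biau, G. (2012). Analysis of a random forests model. *J. Mach. Learn. Res.* 13, 1063–1095.

Bladt, M. and Lemvig, R. F. (2026). Consistency of honest decision trees and random forests. arXiv:2601.14991.

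Bramson, M. D. (1978). Minimal displacement of branching random walk. *Z. Wahrsch. Verw. Gebiete* 45, 89–108.

Breiman, L. (2004). Consistency for a simple model of random forests. Technical Report 670, University of California, Berkeley.

Humbert, P., Le Bars, B. and Minvielle, L. (2022). Robust kernel density estimation with median-of-means principle. *ICML*, PMLR 162, 9444–9465.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Kim, J. and Scott, C. D. (2012). Robust kernel density estimation. *J. Mach. Learn. Res.* 13, 2529–2565.

Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. *AISTATS*, PMLR 130.

Lecué, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. *Ann. Statist.* 48, 906–931.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

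Lyons, R. (1992). Random walks, capacity and percolation on trees. *Ann. Probab.* 20, 2043–2088.

Neumeyer, N., Rabe, J. and Trabs, M. (2025). Asymptotic confidence bands for centered purely random forests. arXiv:2511.13199.

Wen, H., Betken, A. and Huang, T. (2025). Median of forests for robust density estimation. arXiv:2501.15157.

Wen, H. and Hang, H. (2022). Random forest density estimation. *ICML*, PMLR 162, 23701–23722.

## Appendix A: Proofs

### A.1 Proofs Related to Section 4.1.1

Both lemmas use a first moment bound. Let $E$ be a set of arrays, and write $K(x,p)=(K_j^t(x,p))_{t,j}$. The $r$ cells containing $x$ intersect in a rectangle of volume $2^{-\sum_j\max_tK_j^t(x,p)}$, on which the array is constant. Hence
$$\mathbf 1\{\exists x:K(x,p)\in E\}\le\int_{\mathcal X}2^{\sum_j\max_tK_j^t(y,p)}\,\mathbf 1\{K(y,p)\in E\}\,dy.$$
Assign each coordinate to a tree that attains its maximum, and take expectations. This gives
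$$\mathbb P(\exists x:K(x,p)\in E)\le\sum_{(G_1,\dots,G_r)}\mathbb E\Big[\mathbf 1\{K\in E\}\prod_{t=1}^r2^{\sum_{j\in G_t}K_j^t}\Big].\tag{3}$$
The sum runs over the $r^d$ ordered partitions of $[d]$ into possibly empty sets. On the right, $K$ holds the letter counts of $r$ independent uniform words of length $p$.

**Proof of Lemma 4.1.** Fix directions $j_1,\dots,j_r$, and take $E=\{K_{j_t}^t\le\theta p\text{ for all }t\}$. Put $\rho=d/(d-1)$ and $g_t=|G_t\setminus\{j_t\}|$. For $u\le\theta p$ we have $2^u\le2^{p/d}\le\rho^p$, so
$$\mathbb E\Big[2^{\sum_{j\in G_t}K_j^t}\,\Big|\,K_{j_t}^t=u\Big]=2^{u\mathbf 1\{j_t\in G_t\}}\Big(1+\frac{g_t}{d-1}\Big)^{p-u}\le\rho^{p|G_t|}.$$
Chernoff's bound gives $\mathbb P(K_{j_t}^t\le\theta p)\le e^{-pI(\theta)}$. Each term of (3) is therefore at most $\rho^{pd}e^{-prI(\theta)}$. Since $\log\rho=I(0)$, summing over the partitions and the $d^r$ choices of directions proves the lemma. ∎

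**Proof of Lemma 4.2.** Fix directions $j_1,\dots,j_\nu$. Call a split of tree $t$ *bad* if its label is $j_t$, and let $N(x,\ell)=\sum_{t\le\nu}K_{j_t}^t(x,\ell)$.

Take integers $b_0=0$, $b_1\ge3d$ and $b_{i+1}\ge db_i$, and define $E_i=\{\min_xN(x,b_i)\ge i\}$. We claim that, for $i\ge0$ and $\ell=b_{i+1}$,
$$\mathbb P(E_0\cap\dots\cap E_i\cap E_{i+1}^c)\le C\,\frac{d^ib_1\cdots b_i}{\ell^\nu}+C\ell^ie^{-c\ell},\tag{4}$$
with $c,C$ depending only on $d$.

On this event some point $x$ has exactly $i$ bad splits up to depth $\ell$. If they are ordered by depth, with ties broken by tree index, the $l$-th occurs within the first $b_l$ splits of its tree. Call such a point a *witness*.

Let $q_h$ be the probability that a Galton–Watson process with $0$ or $2$ children, equally likely, survives $h$ generations. Then $q_0=1$ and $q_{h+1}=q_h-q_h^2/2$. Thus $1/q_{h+1}\ge1/q_h+1/2$, and
$$q_h\le2/(h+2).\tag{5}$$

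*Step 1: $d=2$.* There is one tree. A witness has at most $b_1\cdots b_i$ possible words of length $b_i$. Each of the $2^{b_i}$ nodes of that depth has a given ancestral word with probability $2^{-b_i}$. Below such a node, a path of $\ell-b_i\ge\ell/2$ splits with no bad label exists with probability at most $4/\ell$, by (5). This proves (4).

*Step 2: $d\ge3$, irregular witnesses.* Call the array $K(x,\ell)$ *regular* if there is a permutation $\pi$ of $[d]$ such that, for every $t$,
$$\pi(t)\ne j_t,\qquad K^t_{\pi(t)}\ge\frac{5\ell}{3d},\qquad K_j^t\le\frac{4\ell}{3d}\quad\text{for }j\ne\pi(t).$$
Apply (3) to the irregular arrays with $N\le i$, using $\mathbf 1\{N\le i\}\le\ell^{\,i-N}$. For a given partition $(G_t)$, each letter $j$ of word $t$ then carries the weight
$$w_t(j)=2^{\mathbf 1\{j\in G_t\}}\ell^{-\mathbf 1\{j=j_t\}}.$$
With $g_t=|G_t\setminus\{j_t\}|$, its mean satisfies
$$\bar w_t\le\frac{d-1+g_t+2/\ell}{d}\le\Big(1+\frac2\ell\Big)\Big(1+\frac{g_t-1}d\Big).$$
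Let $\tilde{\mathbb P}$ make all letters independent, with probabilities $w_t(j)/(d\bar w_t)$ in word $t$. The corresponding term of (3) is at most
$$\ell^ie^{2d}\Big[\prod_{t=1}^d\Big(1+\frac{g_t-1}d\Big)\Big]^\ell\ \tilde{\mathbb P}(K\text{ is irregular}).$$
We have $\sum_tg_t\le d$, and $1+u<e^u$ for $u\ne0$. So the bracket is strictly less than one unless all $g_t=1$, in which case it equals one.

In that last case $G_t=\{\pi(t)\}$ for a permutation $\pi$ with $\pi(t)\ne j_t$. Under $\tilde{\mathbb P}$, the letter $\pi(t)$ has probability $2/(d+1/\ell)\ge9/(5d)$, and every other letter has probability at most $1/d$. Hoeffding's inequality gives $\tilde{\mathbb P}(K\text{ is irregular})\le Ce^{-c\ell}$. Irregular witnesses therefore account for the second term of (4).

*Step 3: $d\ge3$, regular witnesses.* Fix $\pi$, and call $\pi(t)$ the *own* letter of tree $t$. Put
$$D=\lfloor4\ell/(3d)\rfloor\ge b_i,\qquad h=\lceil5\ell/(3d)\rceil-D\ge\ell/(3d).$$
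The *record* of a witness lists, for each $l\le i$, the tree containing the $l$-th bad split and the number of own splits preceding it in that tree. This number is less than $b_l$. So there are at most $d^ib_1\cdots b_i$ records, and each of the $i$ bad splits precedes the $D$-th own split of its tree.

Fix a record and a dyadic cube $\mathcal C$ of side $2^{-D}$. Let $\Lambda_t$ be the line through the center of $\mathcal C$ parallel to axis $\pi(t)$. Suppose that $x\in\mathcal C$ is a regular witness with this permutation and record. Its projection onto $\Lambda_t$ lies in $A_\ell^t(x)$, because $K_j^t(x,\ell)\le D$ for $j\ne\pi(t)$. Hence tree $t$ has the following two properties.

- All points of $\Lambda_t\cap\mathcal C$ have the same word up to the $D$-th own letter. After deleting the letters that are neither own nor bad, this word is the one prescribed by the record. Its length is at least $D$, so this has probability at most $2^{-D}$.
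- Below the cell reached at that moment, some path of cells meeting $\Lambda_t$ has $h$ further own splits before any bad split. An own split gives two children meeting $\Lambda_t$, and any other split gives one. The conditional probability is therefore $q_h\le6d/\ell$.

The trees are independent. Summing over permutations, records and cubes gives the bound
$$d!\cdot d^ib_1\cdots b_i\cdot2^{dD}\cdot\big(2^{-D}\,6d/\ell\big)^d,$$
which completes the proof of (4).

*Step 4: choice of depths.* Let $b_i=\lceil\Gamma^{\lambda^i}/(4d)\rceil$ for $i\ge1$. For large $\Gamma$ this sequence is admissible, and $b_i\le\Gamma^{\lambda^i}/(2d)$. Since
$$\sum_{l=1}^i\lambda^l=\nu\lambda^{i+1}-(\nu+1),\tag{6}$$
the first term of (4) is at most $C2^{-i}\Gamma^{-(\nu+1)}$. Since $i\le\log_2b_{i+1}$, the second terms sum to at most $C\sum_{\ell\ge b_1}\ell^{\log_2\ell}e^{-c\ell}$. Thus $\mathbb P(\bigcap_iE_i)\to1$ as $\Gamma\to\infty$.

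On this intersection, if $b_i\le p<b_{i+1}$, then for all $x$,
$$\nu\max_tK_{j_t}^t(x,p)\ge N(x,p)\ge i\ge\frac{\log\log p-\log\log\Gamma}{\log\lambda}-1.$$
A union bound over the $d^\nu$ choices of directions finishes the proof. ∎

### A.2 Proofs Related to Section 4.1.2

For a word $w\in[d]^{\mathbb N}$ and $z\in\mathbb N_0^d$, let $\tau(z)$ be the first time at which some letter $j$ has occurred $z_j+1$ times. Then $\tau(z)\le|z|+1$.

For a law $Q^t$ on words, let $L_i^t(w)=d^iQ^t(w_1,\dots,w_i)$ be its likelihood ratio with respect to uniform letters. Under the uniform law, $L^t$ is a martingale and $\mathbb E(L^t_{\tau(z)})^2=\mathbb E_{Q^t}L^t_{\tau(z)}$. Define
$$V=\sum_{z\in\mathbb N_0^d}2^{-|z|-d}\prod_{t=1}^r\mathbb E_{Q^t}L^t_{\tau(z)}.$$

**Lemma A.1.** *For all $W_1,\dots,W_r\subset[d]^p$ and Borel sets $F\subset\mathcal X$,*
$$\mathbb P\big(\exists x\in F:(\omega_i^t(x))_{i\le p}\in W_t\text{ for all }t\big)\ge\frac1V\Big(\mu(F)\prod_tQ^t(W_t)\Big)^2.$$

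*Proof.* Let
$$Z=\int_F\prod_tL_p^t(\omega^t(x))\,\mathbf 1\{(\omega_i^t(x))_{i\le p}\in W_t\}\,dx.$$
Then $\mathbb EZ=\mu(F)\prod_tQ^t(W_t)$.

Consider the pairs $(x,x')$ whose $j$-th coordinates share exactly $z_j$ leading binary digits, for every $j$. They have measure $2^{-|z|-d}$. In each tree, the words of $x$ and $x'$ agree up to and including time $\tau(z)$, when the two points are separated. Afterwards the words continue independently. Hence
$$\mathbb E\big[L_p^t(\omega^t(x))L_p^t(\omega^t(x'))\big]=\mathbb E(L^t_{\tau(z)\wedge p})^2\le\mathbb E(L^t_{\tau(z)})^2.$$
So $\mathbb EZ^2\le V$, and the claim follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

**Proof of Lemma 4.3.** In each case we construct laws with $V<\infty$. Write $y_j=z_j+1$.

For $t\ne j$, let $Q_{t,j}$ be the law of i.i.d. letters in which $t$ has probability $2/d$, $j$ has probability $0$, and every other letter has probability $1/d$. Let $U_y$ be the number of letters $t$ before the $y$-th occurrence of a given third letter. Under $Q_{t,j}$, it is a sum of $y$ independent variables with mass function $\frac13(\frac23)^g$, $g\ge0$. Therefore
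$$\mathbb EU_y=2y,\qquad\mathbb E(5/4)^{U_y}=2^y.\tag{7}$$

*Case 1: $r<\nu$.* Then $d\ge3$, and it suffices to treat $r=d-1$. For $t\in[d-1]$, choose $j_t\in[d-1]\setminus\{t\}$ and let $Q^t=Q_{t,j_t}$. The letter $j_t$ never occurs under $Q^t$, and the likelihood ratio is $2$ raised to the number of letters $t$. Using $d$ as the third letter, we get $L^t_{\tau(z)}\le2^{y_t\wedge U_{y_d}}$. Since $\sum_{y\ge1}2^{-y}2^{y\wedge u}=u+1$ for integers $u\ge0$,
$$V\le\sum_{y_d\ge1}2^{-y_d}(2y_d+1)^{d-1}<\infty.$$
Lemma A.1 gives (2).

*Case 2: $\nu\le r\le d$.* It suffices to treat $r=d$. Read letters and tree indices modulo $d$. Put $\Gamma=3^\nu$, $b_0=0$ and $b_i=\lceil2d\,\Gamma^{\lambda^i}\rceil\le3d\,\Gamma^{\lambda^i}$ for $i\ge1$. Then $b_{i+1}\ge2b_i$, and (6) gives
$$\sum_{i\ge0}b_{i+1}^\nu\prod_{l=1}^i\frac d{b_l}\le(3d)^\nu\Gamma^{\nu+1}\sum_{i\ge0}2^{-i}<\infty.\tag{8}$$

Assign the index $i\ge1$ to tree $t$ if $i\equiv t\pmod\nu$. For $d=2$, every index is assigned to both trees. To generate $Q^t$, first draw a word from $Q_{t,t-1}$. Then, independently for each assigned index $i$, draw $u_i$ uniformly from $\{b_i+1,\dots,2b_i\}$ and insert the letter $t-1$ directly after the $u_i$-th letter $t$.

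Insertion $i$ can lie among the first $p$ letters only if $b_i<p$, which forces $i<\nu\bar H(p)$. Hence, $Q^t$-almost surely, the letter $t-1$ occurs at most $J_r(p)$ times among the first $p$ letters. It remains to show that $V<\infty$.

Define the nonincreasing functions
$$\varphi_t(u)=\prod_{i\text{ assigned to }t,\ 2b_i<u}\frac d{b_i},\qquad\varphi(u)=\prod_{i\ge1,\ 2b_i<u}\frac d{b_i}.$$
Both are at most one. Fix $c'>0$. Grouping the integers $Y$ according to $2b_i<c'Y\le2b_{i+1}$ and using (8) gives
$$\sum_{Y\ge1}Y^{\nu-1}\varphi(c'Y)<\infty.\tag{9}$$

Consider a prefix of positive $Q^t$-probability with $u$ letters $t$. It determines a prefix of the original word and the values $u_i$ of all the insertions it contains. Each of these insertions contributes a factor $d/b_i\le1$ to the likelihood ratio. They include every assigned $i$ with $2b_i<u$. So the likelihood ratio is at most $2^u\varphi_t(u)$.

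At time $\tau(z)$ we have $u\le y_t$. Splitting according to whether $u\ge y_t/2$, we obtain
$$e_t(y):=2^{-y_t}\mathbb E_{Q^t}L^t_{\tau(z)}\le1\wedge\Big(2^{-y_t/2}+\varphi_t(y_t/2)\,Q^t(u\ge y_t/2)\Big).\tag{10}$$
Moreover, $V=\sum_y\prod_te_t(y)$. For $d=2$, (9) and (10) give
$$V\le\Big(\sum_{Y\ge1}\big(2^{-Y/2}+\varphi(Y/2)\big)\Big)^2<\infty.$$

Now let $d\ge3$. Then $t+1$ is a third letter, and $u\le U_{y_{t+1}}$. If $y_{t+1}<y_t/8$, Markov's inequality and (7) give
$$Q^t(u\ge y_t/2)\le\big(2\,(4/5)^4\big)^{y_t/8}.$$
Since $2(4/5)^4<1$, it follows that $e_t(y)\le2e^{-cy_t}$.

Let $Y=\max_ty_t$. Go around the cycle $t\mapsto t+1$, starting from a maximal coordinate.

- If some $t$ has $y_{t+1}<y_t/8$, the first such $t$ has $y_t\ge8^{-d}Y$. Hence $\prod_te_t(y)\le Ce^{-cY}$.
- Otherwise $y_t\ge8^{-d}Y$ for all $t$. Since $\prod_t\varphi_t=\varphi$, (10) gives $\prod_te_t(y)\le Ce^{-cY}+\varphi(8^{-d}Y/2)$.

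At most $dY^{d-1}$ vectors have maximum $Y$. So (9) gives $V<\infty$, and (2) follows from Lemma A.1.

*Case 3: $r>d$.* Let each $Q^t$ have i.i.d. letters, with probability $\theta^+$ for the letter $1$ and $(1-\theta^+)/(d-1)$ for each other letter. Then $\mathbb E(L_i^t)^2=(1+\chi)^i$, where
$$\chi=\frac{(1-d\theta^+)^2}{d-1}\le\frac2{3r}.$$
Since $\tau(z)\le|z|+1$ and $(1+\chi)^r\le e^{2/3}<2$, we have $V<\infty$. Let $W_t$ consist of the words with at most $\lceil\theta^+p\rceil$ letters $1$. A binomial median is at most the mean rounded up, so $Q^t(W_t)\ge1/2$. Lemma A.1 gives (2).

*The almost sure statement.* In Cases 1 and 2, modify each $Q^t$ by putting $v$ independent uniform letters in front of the word. Let $V_v$ be the resulting sum.

The new likelihood ratio at $\tau(z)$ equals one if $\tau(z)\le v$. Otherwise, given the first $v$ letters, it is the old ratio at $\tau(z')$ for some $z'\le z$. Since $(L^t)^2$ is a submartingale, each term of $V_v$ is at most the corresponding term of $V$. That term of $V_v$ equals $2^{-|z|-d}$ once $v>|z|$. By dominated convergence, $V_v\to1$.

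Consider the event that, at some point, all $r$ words of length $p$ have positive probability under the modified laws. By Lemma A.1 it has probability at least $1/V_v$. These events decrease in $p$, so the same bound holds for their intersection. On the intersection, $H_r(p)\le J_r(p)+v$ for all $p\ge3$. Letting $v\to\infty$ finishes the proof. ∎

### A.3 Proofs Related to Section 4.2

**Proof of Lemma 4.4.** Condition on the trees. Consider an uncorrupted block and a leaf $A$ of one of its trees. The block has $m'\ge m-\varepsilon n$ inliers. The number in $A$ is binomial, with mean $m'\int_Af$ and variance at most $(1+c_L)m2^{-p}$. By Bernstein's inequality and a union bound over at most $STn$ leaves, with probability at least $1-1/n$ all these counts are within $C(\sqrt{m2^{-p}\log n}+\log n)$ of their means.

Outliers add at most $c_U(\varepsilon n2^{-\beta p}+\log n)$ points to $A$. Multiplying by $2^p/m$, we find that $f_{s,t}$ differs on $A$ from the average of $f$ over $A$ by at most
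$$C\Big(\sqrt{2^p\log n/n}+\varepsilon2^{(1-\beta)p}\Big).$$

By the definition of $H^*$, at any point at most $r-1$ forests contain a cell with a side longer than $2^{-H^*}$. So at least $S-k-(r-1)=(S+1)/2$ forests are within $\eta$ of $f$ there. Hence $\|\mathcal M-f\|_\infty\le\eta$ and $|\int\mathcal M-1|\le\eta$. Normalizing as in Wen et al. (2025), for $\eta\le1/2$ we get
$$\|f_{\mathcal M}-f\|_\infty\le\frac{(1+\|f\|_\infty)\eta}{1-\eta}\le2(2+c_L)\eta.\qquad∎$$

**Proof of Lemma 4.5.**

*Step 1: the density.* Let $\psi(u)=(-1)\vee(1\wedge2\cos2\pi u)$. This function has period one and mean zero. It equals $1$ on $[0,1/6]$ and $-1$ at $1/2$, and it satisfies $|\psi(u)-\psi(u')|\le4\pi|u-u'|^\alpha$. For an integer $J\ge1$, set
$$f(x)=1+h\sum_{j=1}^d\psi(2^Jx_j),\qquad h=\Big(\frac1{2d}\wedge\frac{c_L}{4\pi d}\Big)2^{-\alpha J}.$$
This density satisfies Assumption 3.1 and takes values in $[1/2,3/2]$. It attains its maximum $1+dh$ on
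$$F=\{x:\ 2^Jx_j\bmod1\in[0,1/6]\text{ for all }j\},\qquad\mu(F)=6^{-d}.$$

Let $p_0$ be a constant, chosen below. If $p\le p_0$, take $J=p_0$. Then $f_{\mathcal M}$ is constant on each dyadic cube of side $2^{-J}$, while $f$ oscillates there by $2dh$. The error is at least the constant $dh$, which proves the lemma for these depths. From now on, let $p>p_0$ and $J=J_r(p)$.

*Step 2: a biased majority.* Fill $k$ blocks with independent uniform outliers. Call these blocks and $r$ fixed clean blocks *selected*. There are $(S+1)/2$ selected blocks.

By Lemma 4.3, with probability at least $c_1=c_1(d,r)>0$ there is a point $x^*\in F$ at which the first tree of each selected clean block has a side of length at least $2^{-J}$. Choose $x^*$ as a function of the trees, and condition on the trees. Such a side covers a whole number of periods, so the average of $f$ over that cell is at most $1+(d-1)h$. A forest on uniform outliers has mean one. Hence, for each selected $s$ and any minimizer $x^\circ$ of $f$,
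$$\mathbb Ef_s(x^*)\le f(x^*)-h/T,\qquad\mathbb Ef_s(x^\circ)\ge f(x^\circ).\tag{11}$$

*Step 3: normalization cannot remove the bias.* Suppose that
$$\mathcal M(x^*)\le f(x^*)-\Delta,\qquad\mathcal M(x^\circ)\ge f(x^\circ)-\zeta>0,$$
where $\Delta\ge3\zeta\ge0$. Let $e=\|f_{\mathcal M}-f\|_\infty$. Since $f_{\mathcal M}$ is a positive multiple of $\mathcal M$,
$$(f(x^*)-e)\,\mathcal M(x^\circ)\le(f(x^\circ)+e)\,\mathcal M(x^*).$$
Thus
$$e\ge\frac{f(x^*)\mathcal M(x^\circ)-f(x^\circ)\mathcal M(x^*)}{\mathcal M(x^*)+\mathcal M(x^\circ)}\ge\frac{f(x^\circ)\Delta-f(x^*)\zeta}{2}\ge\frac{\Delta-3\zeta}4.\tag{12}$$
Here we used that the first fraction decreases in $\mathcal M(x^*)$ and increases in $\mathcal M(x^\circ)$, and that $f(x^*)+f(x^\circ)=2$.

*Step 4: sampling noise cannot remove the bias.* Fix in advance one minimizer of $f$ in each of the $2^d$ dyadic cubes of side $1/2$. Outside an event of probability $2^dSTd(1-1/d)^p$, all cells containing these points lie inside the respective cubes. Choose $p_0$ so that this probability is at most $c_1/2$ and $2T2^{-p_0}\le1/2$. We work on the remaining part of the event of Step 2.

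Let $x^\circ$ be the minimizer in the cube opposite to $x^*$. The root split of every tree separates $x^*$ from that cube. So all cells containing $x^*$ are disjoint from all cells containing $x^\circ$.

For a selected block and $x\in\{x^*,x^\circ\}$, write
$$f_s(x)=\frac{2^p}{mT}\sum_{i\in\mathcal B_s}Y_i,\qquad Y_i=\#\{t:X_i\in A_p^{s,t}(x)\}.$$
The $Y_i$ are i.i.d. in $\{0,\dots,T\}$, and $q=\mathbb P(Y_i\ne0)$ satisfies $2^{-p-1}\le q\le2T2^{-p}\le1/2$.

Suppose first that $m\le2^p$. Then $\mathbb P(f_s(x^*)=0)=(1-q)^m\ge e^{-4T}$. The blocks are conditionally independent, so with probability at least $c$ we have $\mathcal M(x^*)=0$. The error is then at least one.

Suppose now that $m>2^p$. Let $\Sigma=\sum_i(Y_i-\mathbb EY_i)$, with variance $\sigma^2$. Then
$$\sigma^2\ge mq(1-q)\ge m2^{-p}/4\ge1/4,\qquad\mathbb E\Sigma^4\le3\sigma^4+T^2\sigma^2\le(3+4T^2)\sigma^4.$$
Hölder's inequality gives $\mathbb E\Sigma_+=\mathbb E\Sigma_-=\frac12\mathbb E|\Sigma|\ge c\sigma$. By the Paley–Zygmund inequality, each of the events
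$$\big\{f_s(x^*)\le\mathbb Ef_s(x^*)-c\sqrt{2^p/m}\big\},\qquad\big\{f_s(x^\circ)\ge\mathbb Ef_s(x^\circ)\big\}$$
has probability at least $c$.

Count the points of the block in the dyadic cubes of side $2^{-p}$. The first event is decreasing in one set of these counts, and the second is increasing in a disjoint set. Multinomial counts are negatively associated, meaning that increasing functions of disjoint sets of counts have nonpositive covariance (Joag-Dev and Proschan, 1983). The two events are therefore nonnegatively correlated.

With probability at least $c$, both events hold for all selected blocks. These blocks form a majority. By (11), the hypotheses of Step 3 then hold with $\zeta=0$ and $\Delta=h/T+c\sqrt{2^p/m}$. Inequality (12) proves the lemma. ∎

**Proof of Proposition 3.6.** Use the density and outliers of the preceding proof with $J=\lceil\bar H(p)\rceil+1$, so that $h\ge c\delta_n$. For independent forests we have $r\le d$, and Step 2 applies unchanged. For shared partitions, apply Lemma 4.3 to the first tree alone, since it belongs to every forest. In both cases, (11) holds on an event whose probability is bounded below independently of $T$ and $p$.

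Given the trees, the variance of each tree estimator at any point is at most $2\cdot2^p/m\le2Sn^{-\xi}$. The same bound holds for each forest. Since $h/T=n^{-o(1)}$, Chebyshev's inequality shows that, with conditional probability tending to one, all selected forests are within $h/(8T)$ of their means at $x^*$ and at a fixed minimizer $x^\circ$. Inequality (12) with $\Delta=7h/(8T)$ and $\zeta=h/(8T)$ gives
$$\|f_{\mathcal M}-f\|_\infty\ge h/(8T)\ge c\delta_n/T.\qquad∎$$
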